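\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\scan}[1]{[\![#1]\!]_n}
\newcommand{\I}{\mathbf 1}
\newcommand{\e}{\epsilon}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\large\bf Time--Varying Vector Moving Average ($\infty$) Models with Martingale Difference Innovations: Exact Uniform Rates and Optimal Estimation}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Kernel estimation of time--varying multivariate models rests on uniform convergence rates. For martingale difference innovations with $\delta$ moments, the theory of Yan, Gao and Peng needs $\delta>4$ and bounded conditional fourth moments to handle second moments and vector autoregressions (VARs). It admits the optimal bandwidth only if $\delta>5$. For every $\delta>2$ and every order $\kappa\in[2,\delta]$ of bounded conditional moments, we find the exact worst--case uniform rates of weighted first and second moments of time--varying VMA$(\infty)$ processes, and of kernel least squares in time--varying VARs. The least squares rate is governed by the exponent $\delta^2/(2\delta-\kappa)$. We also determine the minimax sup--norm rate for the VAR coefficients, using a bounded--influence estimator for the upper bound. The rate is $(\log T/T)^{2/5}$ if $\kappa>2$ or $\delta\ge5/2$, and $T^{-2(\delta-2)/\delta}$ otherwise.
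\end{abstract}

\section{Introduction}

VARs with smoothly drifting coefficients are a standard way to describe changing economic dynamics. Residual analysis, lag selection and statements about whole impulse response paths all require control of the estimation error uniformly over time. Economic shocks often have heavy tails, so it matters how many moments such control needs.

Yan, Gao and Peng (2020), henceforth YGP, embed these models in a class of time--varying vector moving average (VMA) processes with conditionally homoscedastic martingale difference innovations; see also Yan, Gao and Peng (2025). Their Theorem 2.1 bounds weighted first and second moments uniformly, by means of a Beveridge--Nelson decomposition. Their Theorem 3.1 deduces the uniform rate $h^2+\{\log T/(Th)\}^{1/2}$ for the local constant VAR estimator. It assumes bounded conditional fourth moments and $T^{1-4/\delta}h/\log T\to\infty$, where $\delta$ is the number of unconditional moments. Yan, Gao and Peng (2021, Theorem 2.1) treat the local linear estimator under the same restrictions.

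Other work relies on independent innovations or on mixing. Dahlhaus and Polonik (2009) obtain uniform rates when all moments exist. Karmakar, Richter and Wu (2022) and Gao, Peng, Wu and Yan (2024) cover nonlinear models and confidence bands, with more than four and at least six moments respectively. Zhang and Wu (2021) give Nagaev--type bounds for local autocovariances, and Matsuoka and Torrent (2026) study fixed design kernel averages under strong mixing. At a fixed time point, Moulines, Priouret and Roueff (2005) give minimax rates, while Bardet and Doukhan (2018) and Akashi, Fokianos and Hirukawa (2022) allow heavy tails. To our knowledge, neither the exact uniform rate of kernel least squares nor the minimax uniform rate has been found for martingale difference innovations.

The answers differ from those for independent innovations, because a martingale difference sequence (m.d.s.) can concentrate its tail risk. One large shock can make a second one likely. There can also be a long stretch without any shock, although the conditional variance never changes. We measure this freedom by the order $\kappa$ of the bounded conditional moments. In place of the Beveridge--Nelson decomposition we use a maximal inequality whose heavy--tail term involves only unconditional moments.

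The paper makes three contributions. First, we replace Theorem 2.1 of YGP by bounds that hold for all $\delta>2$ and all bandwidths, under absolute summability of the coefficients alone, and we show that every term is needed. Second, we find the exact uniform rates of the local constant and local linear VAR estimators. Third, we construct a better estimator and obtain the minimax rate, with no logarithmic gap. Table \ref{tab} compares the conditions.

\begin{table}[ht]\centering\small
\caption{Conditions for the uniform rate $h^2+\{\log T/(Th)\}^{1/2}$ in the time--varying VAR. The third column omits logarithmic factors.}\label{tab}
\begin{tabular}{llll}\hline
Estimator & $\kappa$ & $Th$ must exceed & $h\approx(\log T/T)^{1/5}$ is allowed if\\\hline
Least squares, YGP & $4$ & $T^{4/\delta}$ & $\delta>5$\\
Local linear, Theorem \ref{T31} & $4$ & $T^{4(\delta-2)/\delta^2}$ & $\delta\ge4$\\
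Local linear, Theorem \ref{T31} & $2$ & $T^{4(\delta-1)/\delta^2}$ & $\delta\ge(5+\sqrt5)/2$\\
Bounded influence, Theorem \ref{T32} & $2$ & $T^{2/\delta}$ & $\delta\ge5/2$\\
Bounded influence, Theorem \ref{T32} & $>2$ & $1$ & always\\\hline
\end{tabular}
\end{table}

Section 2 treats VMA$(\infty)$ processes, Section 3 treats VARs, and Section 4 concludes. Appendix A proves the theorems, using lemmas that are stated and proved in Appendix B.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\succeq$ for the order of symmetric matrices, $E_t=E(\cdot\,|\mathcal F_t)$ and $\tau_t=t/T$. The positive constants $c$ and $C$ may change from line to line. They depend only on the dimensions, the kernel and the constants in the assumptions. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. All $O_P$ rates are uniform over the models that satisfy the assumptions with given constants. For a kernel $K$, put $\tilde c_2=\int u^2K(u)du$ and $\tilde v_0=\int K^2(u)du$.

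\section{Uniform Convergence for Time--Varying VMA$(\infty)$}

Consider
\begin{equation}\label{vma}
x_t=\mu_t+\sum_{j=0}^\infty B_{j,t}\e_{t-j},
\end{equation}
where $\e_t\in\mathbb R^d$, the vector $x_t$ has any fixed dimension, and $\mu_t$ and $B_{j,t}$ are deterministic. The coefficients and the law of the innovations may depend on $T$.

\subsection{Assumptions and Rates}

\begin{assumption}\label{A1}
$\sup_t\|\mu_t\|+\sum_{j\ge0}\sup_t\|B_{j,t}\|\le C_B$.
\end{assumption}

\begin{assumption}\label{A2}
The sequence $\{\e_t\}$ is adapted to $\{\mathcal F_t\}$. For some $\delta>2$, $\kappa\in[2,\delta]$ and $\Lambda<\infty$, and for all $t\in\mathbb Z$,
\[
E_{t-1}\e_t=0,\qquad E_{t-1}\e_t\e_t^\top=I_d,\qquad E\|\e_t\|^\delta\le\Lambda,\qquad E_{t-1}\|\e_t\|^\kappa\le\Lambda\quad\text{a.s.}
\]
\end{assumption}

Assumption \ref{A1} requires no regularity in $t$. YGP bound both $\sum_jj\|B_{j,t}\|$ and $\sum_t\sum_jj\|B_{j,t+1}-B_{j,t}\|$, which is stronger once $\mu_t$ and $B_{0,t}$ are bounded. For $\kappa=2$, the last condition of Assumption \ref{A2} adds nothing, and we recover Assumption 2 of YGP. Their results on second moments and VARs use $\kappa=4$. We read their moment bounds as nonrandom and valid for all $t$, which is how their proofs use them. Independent innovations have $\kappa=\delta$.

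For an effective sample size $n\in[1,T]$, let $\mathcal W_n$ be the set of sequences of matrices $W=(W_1,\dots,W_T)$, of a fixed size, such that
\[
\sum_{t=1}^T\|W_t\|+n\sum_{t=1}^{T-1}\|W_{t+1}-W_t\|\le1.
\]
Define
\[
\ell=\log\frac{eT}n,\qquad q=\frac{\delta^2}{2\delta-\kappa},\qquad
\gamma=\begin{cases}\dfrac{4-\kappa}{2(\delta-\kappa)}&\text{if }\kappa<4<\delta,\\[1ex]0&\text{otherwise,}\end{cases}
\]
\[
r_1=\sqrt{\frac\ell n}+\frac{T^{1/\delta}}n,\qquad
r_2=\sqrt{\frac\ell n}+\frac{T^{2/\delta}}n+\frac{(T/n)^\gamma}{\sqrt n},\qquad
r_3=\sqrt{\frac\ell n}+\frac{T^{1/q}}n .
\]
We have $\max(2,\delta/2)<q\le\delta$, so $r_1\le r_3\le r_2$. For a lag $m\ge0$, the quantities of interest are
\[
\xi_{1,t}=x_t-Ex_t,\qquad \xi_{2,t}=x_tx_{t+m}^\top-Ex_tx_{t+m}^\top,\qquad \xi_{3,t}=\e_tx_{t-1}^\top .
\]

\begin{theorem}\label{T21}
Under Assumptions \ref{A1} and \ref{A2}, for all $1\le n\le T$ and $k=1,2,3$,
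\[
E\sup_{W\in\mathcal W_n}\Big\|\sum_{t=1}^TW_t\xi_{k,t}\Big\|\le Cr_k .
\]
\end{theorem}

The weights $W_{T,t}(\tau)$ in Theorem 2.1 of YGP have maximal norm $d_T$, bounded total mass and total variation $O(d_T)$. After rescaling we may take $1/T\le d_T\le1$, and the weights then lie in a fixed multiple of $\mathcal W_{1/d_T}$. Under the conditions of that theorem, $r_1$ and $r_2$ are $O(\sqrt{d_T\log T})$, so both of its parts follow. Our supremum runs over the whole class $\mathcal W_n$. Hence no continuity in $\tau$ is needed, and the weights may depend on the data.

\subsection{On the Sharpness of the Rates}

\begin{assumption}\label{A3}
$K$ is a symmetric probability density that vanishes outside $[-1,1]$ and is Lipschitz on $[-1,1]$. Moreover, $h\to0$ and $n=Th\to\infty$.
\end{assumption}

Write $u_t=(\tau_t-\tau)/h$. The weights $n^{-1}K(u_t)u_t^j$, $j=0,1,2$, belong to $C\mathcal W_n$ for every $\tau$, and $\ell\asymp\log(1/h)$. In all lower bounds, $\Lambda$ is assumed to exceed a threshold that depends only on $\delta$ and $d$.

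\begin{theorem}\label{T22}
Let Assumption \ref{A3} hold, and take $d=1$, $x_t=\e_t$ and $m=0$. There is $c>0$ such that, for each $k\in\{1,2,3\}$ and all large $T$, some sequence satisfying Assumption \ref{A2} has
\[
\Pr\Big(\sup_{\tau\in[h,1-h]}\Big|\frac1n\sum_{t=1}^TK(u_t)\xi_{k,t}\Big|\ge cr_k\Big)\ge c .
\]
\end{theorem}

The terms $T^{1/\delta}/n$ and $T^{2/\delta}/n$ are the familiar effects of a single large shock (Fuk and Nagaev, 1971). The exponents $\gamma$ and $q$ reflect the gap between conditional and unconditional moments. Since $\gamma\le1/(\delta-2)$, the last term of $r_2$ is at most $(T^{2/\delta}/n)^{\delta/(2\delta-4)}$. Thus, under Assumption \ref{A3} and uniformly over the class:
\begin{enumerate}
\item first moments converge at rate $\sqrt{\ell/n}$ if and only if $T^{2/\delta}=O(n\ell)$;
\item second moments are uniformly consistent, that is $r_2\to0$, if and only if $n/T^{2/\delta}\to\infty$;
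\item second moments converge at rate $\sqrt{\ell/n}$ if and only if $\kappa\ge4$ and $T^{4/\delta}=O(n\ell)$.
\end{enumerate}
So the conditional fourth moment in YGP cannot be removed from their second moment bound. We show next that it can be removed from their VAR rate.

\section{Time--Varying VAR}

We observe $x_{1-p},\dots,x_T$ from the causal solution of
\begin{equation}\label{var}
x_t=A(\tau_t)z_{t-1}+\eta_t,\qquad \eta_t=\omega(\tau_t)\e_t,\qquad z_{t-1}=(1,x_{t-1}^\top,\dots,x_{t-p}^\top)^\top,
\end{equation}
where $x_t\in\mathbb R^d$ and $A=(a,A_1,\dots,A_p)$. Let $\Phi(\tau)$ be the companion matrix of $A_1(\tau),\dots,A_p(\tau)$, and let $\Omega=\omega\omega^\top$.

\begin{assumption}\label{A4}\leavevmode
\begin{enumerate}
\item The spectral radius of $\Phi(\tau)$ is at most $\rho_0<1$ on $[0,1]$.
\item $A$ is twice continuously differentiable on $[0,1]$, with $\|A^{(j)}(\tau)\|\le C_A$ for $j=0,1,2$.
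\item The Lipschitz constant of $\omega$ and the norms of $\omega(\tau)$ and $\omega^{-1}(\tau)$ are at most $C_A$.
\item $A(\tau)=A(0)$ and $\omega(\tau)=\omega(0)$ for $\tau<0$.
\end{enumerate}
\end{assumption}

This is implied by Assumption 5 of YGP. In the lower bounds we take $\rho_0\ge1/2$ and $C_A\ge2\sqrt d$. Let $\Sigma(\tau)$ denote $Ez_tz_t^\top$ in the stationary VAR whose coefficients are frozen at $\tau$.

\subsection{Kernel Least Squares}

Let $\widehat A_C(\tau)$ be the least squares coefficient of $x_t$ on $z_{t-1}$ with weights $K(u_t)$. This is the estimator of YGP. Let $\widehat A_L(\tau)$ be the local linear estimator, that is, the first block of the weighted least squares coefficient on $z^*_{t-1}=(1,u_t)^\top\otimes z_{t-1}$.

\begin{theorem}\label{T31}
Let Assumptions \ref{A2}--\ref{A4} hold.
\begin{enumerate}
\item If $n/T^{2/\delta}\to\infty$, then
\begin{align*}
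\sup_{\tau\in[0,1]}\|\widehat A_L(\tau)-A(\tau)\|&=O_P\Big(h^2+\sqrt{\frac{\log(1/h)}{Th}}+\frac{T^{1/q}}{Th}\Big),\\
\sup_{\tau\in[h,1-h]}\|\widehat A_C(\tau)-A(\tau)\|&=O_P\Big(h^2+\sqrt{\frac{\log(1/h)}{Th}}+\frac{T^{1/q}}{Th}+T^{2/\delta-1}\Big).
\end{align*}
\item Under the same condition both rates are exact, already for $d=p=1$. That is, for either estimator and all large $T$, there is a model in which the error exceeds $c$ times the stated rate with probability at least $c$.
\item Let $\kappa=2$, and suppose $n=O(T^{2/\delta})$ along a subsequence. Along it there are models with $d=p=1$ in which, with probability bounded away from zero, both design matrices are singular at some $\tau\in[h,1-h]$. The Moore--Penrose versions of the estimators have error $1/\sqrt2$ there.
\end{enumerate}
\end{theorem}

Under Assumption 2 of YGP alone ($\kappa=2$), the theorem covers every bandwidth. Least squares is uniformly consistent over the class if and only if $T^{1-2/\delta}h\to\infty$. Its best worst--case rate is $(\log T/T)^{2/5}$ if and only if $q\ge5/2$, that is, $\delta\ge(5+\sqrt5)/2\approx3.62$.

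The gain over YGP arises because the design matrix only has to be consistent, while the score has $q>\delta/2$ moments. The term $T^{2/\delta-1}$ is a bias caused by one large regressor away from the centre of the window.

\subsection{Bounded--Influence Estimation and the Minimax Rate}

Let $H_b(y)$ equal $y^2/2$ for $|y|\le b$ and $b|y|-b^2/2$ otherwise (Huber, 1964). For each equation $i=1,\dots,d$, minimize the convex function
\begin{equation}\label{huber}
Q(\theta)=\frac1n\sum_{t=1}^TK(u_t)\,H_{L/\|z_{t-1}\|}\big(x_{t,i}-\theta^\top z^*_{t-1}\big).
\end{equation}
The first block of a minimizer gives row $i$ of the estimator $\widetilde A(\tau)$. A threshold that shrinks with leverage is the bounded--influence device associated with Schweppe; see Krasker and Welsch (1982). Letting it grow with the sample size follows Catoni (2012) and Sun, Zhou and Fan (2020). Wang and Tsay (2023) study robust estimation of stationary VARs.

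Put $r_0=h^2+\sqrt{\ell/n}$.

\begin{theorem}\label{T32}
Let Assumptions \ref{A2}--\ref{A4} hold, together with one of the following:
\begin{enumerate}
\item[(a)] $L=nr_0/\ell$, and either $\kappa>2$ and $n/\ell\to\infty$, or $n/(T^{2/\delta}\ell^{1-2/\delta})\to\infty$;
\item[(b)] $L=nr_0$, $n/T^{2/\delta}\to\infty$, and $Th^5\ge T^\nu$ for some $\nu>0$.
\end{enumerate}
Then:
\begin{enumerate}
\item $\sup_{\tau\in[0,1]}\|\widetilde A(\tau)-A(\tau)\|=O_P\big(h^2+\sqrt{\log(1/h)/(Th)}\big)$.
\item In case (a), suppose also that $Th^5=O(1)$ and $n\ge T^\nu$ for some $\nu>0$. For fixed $A$, $\omega$ and $\tau\in(0,1)$,
\[
\sqrt{Th}\,\mathrm{vec}\Big(\widetilde A(\tau)-A(\tau)-\tfrac12h^2\tilde c_2A^{(2)}(\tau)\Big)\to_DN\big(0,\tilde v_0\Sigma^{-1}(\tau)\otimes\Omega(\tau)\big).
\]
\end{enumerate}
\end{theorem}

The heavy--tail terms have disappeared. The limiting covariance is that of least squares, so no pointwise efficiency is lost. The choice of $L$ in case (a) uses neither $\delta$ nor $\kappa$. Case (b) is needed only for the slower regime of the next theorem.

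For $\alpha\in(0,1)$, define the minimax error
\[
\mathcal R_T(\alpha)=\inf\Big\{s>0:\ \text{some estimator $\bar A$ has }\sup\Pr\Big(\sup_{\tau\in[0,1]}\|\bar A(\tau)-A(\tau)\|>s\Big)\le\alpha\Big\},
\]
where the outer supremum is over all models satisfying Assumptions \ref{A2} and \ref{A4}.

\begin{theorem}\label{T33}
For fixed $\alpha\in(0,1/8)$, with constants that may depend on $\alpha$,
\[
\mathcal R_T(\alpha)\asymp\varrho_T:=\begin{cases}(\log T/T)^{2/5}&\text{if }\kappa>2\text{ or }\delta\ge5/2,\\ T^{-2(\delta-2)/\delta}&\text{if }\kappa=2\text{ and }\delta<5/2.\end{cases}
\]
\end{theorem}

The first rate is the classical one for regression (Stone, 1982). The second comes from a lack of excitation. When $\kappa=2$, the innovations may vanish for $T^{2/\delta}$ consecutive periods, and the data may then carry no information on the slope coefficients in that stretch.

\section{Conclusion}

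We have found the exact uniform rates for moments of time--varying VMA$(\infty)$ processes and for kernel least squares in time--varying VARs, as well as the minimax rate for the VAR coefficients. Exactness is in the worst--case sense, and the least favourable laws depend on $T$.

Three questions are not addressed here. The first is the behaviour of least squares when $\kappa>2$ and $Th=O(T^{2/\delta})$. The second is estimation of $\Omega(\cdot)$ with fewer than four moments. The third is a data--driven bandwidth that adapts to the two regimes of Theorem \ref{T33}.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Akashi, F., Fokianos, K. and Hirukawa, J. (2022). Inference for non-stationary heavy tailed time series. arXiv:2212.11253.

Bardet, J.-M. and Doukhan, P. (2018). Non-parametric estimation of time varying AR(1)--processes with local stationarity and periodicity. \emph{Electron. J. Stat.} 12.

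Burkholder, D. L. (1991). Explorations in martingale theory and its applications. \emph{Lecture Notes in Math.} 1464.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48.

Dahlhaus, R. and Polonik, W. (2009). Empirical spectral processes for locally stationary time series. \emph{Bernoulli} 15.

Fan, X., Grama, I. and Liu, Q. (2017). Deviation inequalities for martingales with applications. \emph{J. Math. Anal. Appl.} 448.

Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3.

Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. \emph{Theory Probab. Appl.} 16.

Gao, J., Peng, B., Wu, W. B. and Yan, Y. (2024). Time-varying multivariate causal processes. \emph{J. Econometrics} 240.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

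Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35.

Karmakar, S., Richter, S. and Wu, W. B. (2022). Simultaneous inference for time-varying models. \emph{J. Econometrics} 227.

Krasker, W. S. and Welsch, R. E. (1982). Efficient bounded-influence regression estimation. \emph{J. Amer. Statist. Assoc.} 77.

Matsuoka, D. H. and Torrent, H. S. (2026). Uniform convergence of kernel averages under fixed design with heterogeneous dependent data. arXiv:2603.04681.

Mollenhauer, M. and Fiedler, C. (2025). Fuk--Nagaev inequality in smooth Banach spaces: optimum bounds for distributions of heavy-tailed martingales. arXiv:2512.10012.

Moulines, E., Priouret, P. and Roueff, F. (2005). On recursive estimation for time varying autoregressive processes. \emph{Ann. Statist.} 33.

Rio, E. (2017). About the constants in the Fuk--Nagaev inequalities. \emph{Electron. Commun. Probab.} 22.

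Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10.

Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. \emph{J. Amer. Statist. Assoc.} 115.

Wang, D. and Tsay, R. S. (2023). Rate-optimal robust estimation of high-dimensional vector autoregressive models. \emph{Ann. Statist.} 51.

Yan, Y., Gao, J. and Peng, B. (2020). A class of time-varying vector moving average ($\infty$) models: nonparametric kernel estimation and application. arXiv:2010.01492.

Yan, Y., Gao, J. and Peng, B. (2021). On time-varying VAR models: estimation, testing and impulse response analysis. arXiv:2111.00450.

Yan, Y., Gao, J. and Peng, B. (2025). Asymptotics for time-varying vector MA($\infty$) processes. \emph{Econometric Theory}.

Zhang, D. and Wu, W. B. (2021). Convergence of covariance and spectral density estimates for high-dimensional locally stationary processes. \emph{Ann. Statist.} 49.
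\par}

\section*{Appendix A}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A.1\quad Notation and Standard Inequalities}

For a sequence $\xi_1,\dots,\xi_T$, define the norm
\[
\scan{\xi_t}=\max\Big\{\Big\|\sum_{t=i+1}^{j}\xi_t\Big\|:\ 0\le i<j\le T,\ j-i\le n\Big\}.
\]
Replacing $n$ by $\lfloor n\rfloor$ changes only constants in the upper bounds, so we treat $n$ as an integer there.

Let $X_t$ be a real m.d.s. with partial sums $S_k$, and put $V_k=\sum_{t\le k}E_{t-1}X_t^2$. We use the following published inequalities.
\begin{itemize}
\item Doob and Burkholder (Hall and Heyde, 1980, Chapter 2): for $1<s\le2$, $E\max_{k\le j}|S_k|^s\le C_s\sum_{t\le j}E|X_t|^s$. For $s>2$ the same bound holds with $C_sEV_j^{s/2}$ added.
\item Freedman (1975): if $|X_t|\le1$, then for $x,v>0$,
\[
\Pr(S_k\ge x\text{ and }V_k\le v\text{ for some }k)\le\Big(\frac v{x+v}\Big)^{x+v}e^x\le(ev/x)^x .
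\]
\item Paley--Zygmund: if $ES^2=\sigma^2$ and $ES^4\le B\sigma^4$, then $\Pr(|S|\ge\sigma/2)\ge9/(16B)$.
\end{itemize}

The lower bounds use the following objects.

Let $\varsigma_t$ be independent fair signs. At times not otherwise specified, $\e_t=\varsigma_t$. For $M\ge1$ and $\pi M^2\le1/2$, a draw from $F(M,\pi)$ equals $M\varsigma_t$ with probability $\pi$, and we call this outcome a \emph{shock}. Otherwise the draw equals $c_*\varsigma_t$, where
\[
c_*^2=\frac{1-\pi M^2}{1-\pi}\in[1-\pi M^2,1].
\]
This law is symmetric with variance one, and its absolute moment of order $s$ is at most $1+\pi M^s$.

Auxiliary random choices are included in the filtration. By the tower property, Assumption \ref{A2} then also holds for the natural filtration of $\{\e_t\}$.

Given $h$, put $N=\lfloor1/(3h)\rfloor$. For $l=1,\dots,N$, let $\tau^{(l)}=(3l-1)h$ and $I_l=\{t:3(l-1)n<t\le3ln\}$. The block $I_l$ contains the kernel window at $\tau^{(l)}$ and the time just before it. Fix $u_*\in(0,1)$ with $K(u_*)>0$.

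\subsection*{A.2\quad Proofs of the Main Results}

\begin{proof}[Proof of Theorem \ref{T21}]
By Lemma \ref{B1}, it suffices to prove
\begin{equation}\label{scanbound}
E\scan{\xi_{k,t}}\lesssim nr_k,\qquad k=1,2,3.
\end{equation}
Put $\bar b_j=\sup_t\|B_{j,t}\|$. Assumption \ref{A2} is invariant under time shifts, so Lemma \ref{B3} applies to shifted innovations with the same constants. Applying its first part entrywise gives $E\scan{B_{j,t}\e_{t-j}}\lesssim\bar b_jnr_1$. Summing over $j$ proves the case $k=1$.

For $k=2$, write
\[
\xi_{2,t}=\mu_t\xi_{1,t+m}^\top+\xi_{1,t}\mu_{t+m}^\top+\sum_{i,j\ge0}B_{i,t}\big(\e_{t-i}\e_{t+m-j}^\top-E\e_{t-i}\e_{t+m-j}^\top\big)B_{j,t+m}^\top .
\]
The first two terms are handled as for $k=1$. The $(i,j)$ term contributes at most $C\bar b_i\bar b_jnr_2$. This follows from Lemma \ref{B3}(2) if $j=i+m$, and from Lemma \ref{B3}(3) otherwise. The bounds are summable.

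For $k=3$, apply Lemma \ref{B3}(1) and (3) to $\xi_{3,t}=\e_t\mu_{t-1}^\top+\sum_j\e_t\e_{t-1-j}^\top B_{j,t-1}^\top$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T22}]
Write $Z_k(\tau)=\sum_tK(u_t)\xi_{k,t}$. It is enough to attain the largest term of $nr_k$.

\smallskip\noindent\emph{The term $\sqrt{n\ell}$.}
We may assume $n\ge\ell^2$, since otherwise this term is $o(T^{1/\delta})$. Take $\e_t=\varsigma_t$ for $k=1,3$. For $k=2$ take $\e_t=\varsigma_t(1+\varsigma_t')^{1/2}$, with an independent set of signs $\varsigma_t'$. In each case the $\xi_{k,t}$ are independent fair signs.

Split the window at $\tau^{(l)}$ into residue classes modulo $j=\lfloor(\log N)/3\rfloor$. Since $K$ is bounded below near $u_*$, each class has $\sum K^2(u_t)\ge cn/j$. By symmetry and Paley--Zygmund with $B=3$, the sum over a class exceeds $c\sqrt{n/j}$ with probability at least $3/32>e^{-3}$. Hence
\[
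\Pr\big(Z_k(\tau^{(l)})\ge c\sqrt{nj}\big)\ge e^{-3j}\ge1/N.
\]
The $N$ windows are independent, so one of them succeeds with probability at least $1-e^{-1}$. Finally, $j\asymp\ell$.

\smallskip\noindent\emph{The terms $T^{1/\delta}$ and $T^{2/\delta}$.}
Let $\e_0,\dots,\e_T$ be independent draws from $F(M,1/T)$ with $M=T^{1/\delta}$. Assumption \ref{A2} holds. Let $\mathcal E$ be the event that there is exactly one shock and that it falls at a time $t_*\in[T/3,2T/3]$. Then $\Pr(\mathcal E)\to1/(3e)$.

On $\mathcal E$, choose $\tau$ so that $u_{t_*}=u_*$. Given everything but the sign of the shock, $|Z_1(\tau)|\ge K(u_*)M$ with probability at least $1/2$. Also,
\[
Z_2(\tau)\ge K(u_*)(M^2-1)-CnM^2/T\ge cM^2 .
\]

\smallskip\noindent\emph{The term $\sqrt n(T/n)^\gamma$, for $\kappa<4<\delta$.}
Put $M=N^{1/(\delta-\kappa)}$, so that $T\asymp nM^{\delta-\kappa}$. The term has order $M^2(n/M^\kappa)^{1/2}$, whereas $T^{2/\delta}\asymp M^2(n/M^\kappa)^{2/\delta}$. If $n<M^\kappa$, the previous construction therefore suffices.

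Suppose $n\ge M^\kappa$. Choose $J$ uniformly from $\{1,\dots,N\}$ in advance, and draw the innovations in $I_J$ independently from $F(M,M^{-\kappa}/2)$. Then $E_{t-1}|\e_t|^\kappa\le3/2$ and $E|\e_t|^\delta\le1+M^{\delta-\kappa}/(2N)=3/2$.

Given $J$, the variable $Z_2(\tau^{(J)})$ is a sum of independent centred terms bounded by $CM^2$. Its variance is $\sigma^2\ge cnM^{4-\kappa}\ge cM^4$. Its fourth moment is thus at most $3\sigma^4+CM^4\sigma^2\le C\sigma^4$, and Paley--Zygmund gives the claim.

\smallskip\noindent\emph{The term $T^{1/q}$.}
Put $M_1=T^{(\delta-\kappa)/\delta^2}$ and $M_2=T^{1/\delta}$. Then $M_1^\delta M_2^\kappa=T$ and $M_1M_2=T^{1/q}$.

At even times, draw $\e_t$ independently from $F(M_1,M_1^{-\delta}/2)$. At an odd time directly after a shock, draw it from $F(M_2,M_2^{-\kappa}/2)$. All conditional moments of order $\kappa$ are at most $3/2$. The unconditional moment of order $\delta$ is at most $3/2$ at even times, and at most $1+M_2^\delta/(4T)=5/4$ at odd times.

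The even--odd pairs are independent, and each consists of two shocks with probability $1/(4T)$. So, with probability bounded away from zero, such a pair $(t_*-1,t_*)$ occurs in $[T/3,2T/3]$. Choose $\tau$ with $u_{t_*}=u_*$. Given the shock times, the signs of the products $\e_t\e_{t-1}$ are independent and fair. Hence $|Z_3(\tau)|\ge K(u_*)T^{1/q}$ with conditional probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T31}]
(1). Let $b_t=\{A(\tau_t)-A(\tau)-hu_tA^{(1)}(\tau)\}z_{t-1}$. In the window, $\|b_t\|\lesssim h^2\|z_{t-1}\|$. Define
\[
S_j=\frac1n\sum_tK(u_t)u_t^jz_{t-1}z_{t-1}^\top,\quad
D_j=\frac1n\sum_tK(u_t)u_t^j(\eta_t+b_t)z_{t-1}^\top,\quad
S=\begin{pmatrix}S_0&S_1\\S_1&S_2\end{pmatrix}.
\]
Let $\Delta$ be the second block of the local linear coefficient minus $hA^{(1)}(\tau)$. The normal equations are
\begin{equation}\label{normal}
(\widehat A_C-A)S_0=D_0+hA^{(1)}S_1,\qquad (\widehat A_L-A,\ \Delta)\,S=(D_0,\ D_1).
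\end{equation}

Put $U_t=(1,u_t)^\top(1,u_t)$. For every $\tau\in[0,1]$, at least one half of the window lies in the sample. Riemann approximation therefore gives, for large $T$,
\begin{equation}\label{design}
\frac1n\sum_tK(u_t)U_t\succeq cI_2 .
\end{equation}
With Lemma \ref{B4}, this yields $cI\preceq ES\preceq CI$. By Theorem \ref{T21}, $\sup_\tau\|S-ES\|=O_P(r_2)$, and $r_2\to0$. Thus, with probability tending to one,
\begin{equation}\label{gram}
cI\preceq S\preceq CI\quad\text{for all }\tau\in[0,1].
\end{equation}

Apply Theorem \ref{T21} with $k=3$ to the weights $n^{-1}K(u_t)u_t^j\omega(\tau_t)$, which lie in $C\mathcal W_n$. The part of $D_j$ that involves $b_t$ is at most $Ch^2\,\mathrm{tr}\,S_0$. Hence $\sup_\tau\|D_j\|=O_P(h^2+r_3)$ for $j=0,1$. This proves the bound for $\widehat A_L$, and the same bound for $\Delta$.

For $\tau\in[h,1-h]$, symmetry of $K$ gives $n^{-1}\sum_tK(u_t)u_t=O(1/n)$. By Lemma \ref{B4}(1), $\|ES_1\|\lesssim h+1/n$. So, without any restriction on $n/T^{2/\delta}$,
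\begin{equation}\label{S1}
\sup_{\tau\in[h,1-h]}\|S_1\|=O_P(h+r_2).
\end{equation}
Since $\gamma<1$, we have $hr_2\lesssim\sqrt{\ell/n}+T^{2/\delta-1}$. The bound for $\widehat A_C$ now follows from \eqref{normal}.

\smallskip\noindent(2). By \eqref{normal} and \eqref{S1}, $(\widehat A_L-A)S_0=D_0+o_P(h^2+r_3)$ uniformly on $[h,1-h]$. Also, $(\widehat A_C-A)S_0=D_0$ wherever $A^{(1)}(\tau)=0$. In view of \eqref{gram}, the lower bound $c(h^2+r_3)$ for both estimators follows from two examples with $\omega=1$.
\begin{itemize}
\item If $A\equiv0$, the second entry of $D_0$ is $Z_3(\tau)/n$, and Theorem \ref{T22} gives $cr_3$.
\item If $A(\tau)=((\tau-1/2)^2,0)$ and $\e_t=\varsigma_t$, the first entry of $D_0$ at $\tau=1/2$ is $h^2(\tilde c_2+o(1))$ plus a symmetric variable. It exceeds $ch^2$ with probability at least $1/2$.
\end{itemize}

It remains to treat $\widehat A_C$ when $T^{2/\delta-1}\ge C_1(h^2+r_3)$, for a large constant $C_1$. Take $A(\tau)=(0,\tau/2)$ on $[0,1]$, and use the construction with $M=T^{1/\delta}$ and the event $\mathcal E$ from the previous proof. Note that $x_0=\e_0$.

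On $\mathcal E$ we have $x_t=c_*\bar x_t+\check x_t$ for $0\le t\le T$. Here $\bar x_t$ is the same autoregression driven by $\varsigma_t$, so $|\bar x_t|\le2$. The sequence $\check x_t$ vanishes before $t_*$, and satisfies $|\check x_{t_*}|\ge M-1$ and $\sum_t|\check x_t|\le2M$.

Choose $\tau$ with $u_{t_*+1}=u_*$. Then $u_t>0$ whenever $\check x_{t-1}\ne0$, and therefore
\[
\sum_tK(u_t)u_tx_{t-1}^2\ge K(u_*)u_*(M-1)^2-CM-\Big|\sum_tK(u_t)u_t\bar x_{t-1}^2\Big| .
\]
Apply \eqref{S1} to $\bar x_t$, with $\delta=\kappa=4$. It shows that the last term is $O_P(nh+\sqrt T)$, uniformly in $\tau$. The left side, divided by $2T$, is the second entry of $hA^{(1)}S_1$. Hence, on $\mathcal E$,
\[
\|D_0+hA^{(1)}S_1\|\ge cT^{2/\delta-1}-O_P(h^2+r_3).
\]
For $C_1$ large enough, this proves the claim.

\smallskip\noindent(3). Take $A\equiv(1,0)$, $\omega=1$ and $M=N^{1/(\delta-2)}$. Choose $J$ uniformly in advance. In $I_J$, let the $\e_t$ independently equal $M\varsigma_t$ with probability $M^{-2}$, and zero otherwise. The conditional variance is one, and $E|\e_t|^\delta\le1+M^{\delta-2}/N=2$.

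If $n=O(T^{2/\delta})$, then $T^{1-2/\delta}=O(N)$, and so $n=O(M^2)$. Thus all innovations in $I_J$ vanish with probability $(1-M^{-2})^{|I_J|}$, which is bounded away from zero. On this event, $x_t=1$ and $z_{t-1}=(1,1)^\top$ throughout the window at $\tau^{(J)}$. Both design matrices are singular, and both minimum norm solutions estimate $A$ by $(1/2,1/2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T32}]
(1). Fix a row $i$, and let $\theta_0^\top$ be row $i$ of $(A(\tau),hA^{(1)}(\tau))$. The residual at $\theta_0$ is $\eta_{t,i}+b_{t,i}$.

For a small fixed $\vartheta\in(0,1)$, put $M^2=\vartheta L/r_0$. Thus $M^2=\vartheta n/\ell$ in case (a), and $M^2=\vartheta n$ in case (b). Define
\[
\chi_t=\I\{\|z_{t-1}\|\le M,\ \|z_{t-1}\|\|\eta_t\|\le L/2\},\quad G_t=\chi_tz_{t-1}z_{t-1}^\top,\quad S^\flat=\frac1n\sum_tK(u_t)U_t\otimes G_t .
\]
We shall prove two claims.
\begin{enumerate}
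\item[(I)] $\sup_\tau\|\nabla Q(\theta_0)\|=O_P(r_0)$.
\item[(II)] For each $\alpha>0$ there is $c_0>0$ with the following property. For every sufficiently small fixed $\vartheta$, we have $S^\flat\succeq c_0I$ for all $\tau\in[0,1]$ with probability at least $1-2\alpha-o(1)$.
\end{enumerate}

\smallskip\noindent\emph{The claims imply the result.}
Suppose $\|\nabla Q(\theta_0)\|\le C_0r_0$ and $S^\flat\succeq c_0I$. Put $D=3C_0/c_0$, which does not depend on $\vartheta$. If $\chi_t=1$, $|u_t|\le1$ and $\|\theta-\theta_0\|\le Dr_0$, then for small $\vartheta$
\[
\|z_{t-1}\|\,|x_{t,i}-\theta^\top z^*_{t-1}|\le L/2+C(1+D)M^2r_0=L/2+C(1+D)\vartheta L\le L .
\]
So the summands of $Q$ with $\chi_t=1$ are quadratic on this ball, and the others are convex. On the boundary of the ball,
\[
Q(\theta)-Q(\theta_0)\ge-C_0Dr_0^2+c_0D^2r_0^2/2>0 .
\]
By convexity, minimizers exist and all of them lie inside the ball.

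\smallskip\noindent\emph{A bound for the gradient.}
The derivative $H_b'$ is truncation at $\pm b$. Let $\zeta_t=z_{t-1}H'_{L/\|z_{t-1}\|}(\eta_{t,i})$, which does not depend on $\tau$. Then $\|\zeta_t\|\le L$. Since $|H_b'(y)-y|\le y^2/b$ and $E_{t-1}\eta_t=0$,
\[
\|E_{t-1}\zeta_t\|\lesssim\min(\|z_{t-1}\|^2/L,L),\qquad E_{t-1}\|\zeta_t\|^2\lesssim\min(\|z_{t-1}\|^2,L^2).
\]
Adding $b_{t,i}$ to the argument of $H'$ changes $\zeta_t$ by at most $C\min(h^2\|z_{t-1}\|^2,L)$. By Lemma \ref{B1},
\begin{equation}\label{grad}
n\sup_\tau\|\nabla Q(\theta_0)\|\lesssim\scan{\min(h^2\|z_{t-1}\|^2,L)}+\scan{\min(\|z_{t-1}\|^2/L,L)}+\scan{\zeta_t-E_{t-1}\zeta_t}.
\end{equation}

\smallskip\noindent\emph{Claim (I) in case (a).}
Here $L^2\ge n/\ell$. Bound the first two terms of \eqref{grad} by Lemma \ref{B4}(3). For the third, apply Lemma \ref{B2} to the entries of $(\zeta_t-E_{t-1}\zeta_t)/(2L)$, which are bounded by one, and then use Lemma \ref{B4}(3). The expectation of the right side of \eqref{grad} is at most
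\[
C(nh^2+n/L+L\ell)\lesssim nr_0 .
\]

\smallskip\noindent\emph{Claim (II) in case (a).}
Both alternatives in (a) give $n/\ell\to\infty$, so $M\to\infty$. Put $\bar G_t=E_{t-p-1}G_t$, and write
\[
G_t-\bar G_t=\sum_{j=0}^p(E_{t-j}G_t-E_{t-j-1}G_t).
\]
For each $j$, the entries of the summand form an m.d.s. bounded by $2M^2$. Their conditional variances are at most
\[
M^2E_{t-j-1}\min(\|z_{t-1}\|^2,M^2)\lesssim M^4\min(\|z_{t-j-1}\|^2/M^2,1),
\]
because $1\le\|z_t\|\le C(\|z_{t-1}\|+\|\e_t\|)$. Multiply these entries by $\lambda=\sqrt\vartheta/(2M^2)$, and apply Lemmas \ref{B2} and \ref{B4}(3). With constants free of $\vartheta$,
\begin{equation}\label{Gfluct}
E\scan{G_t-\bar G_t}\lesssim\lambda^{-1}\{\vartheta(n/M^2+\ell)+\ell\}\lesssim\sqrt\vartheta\,n .
\end{equation}

Next, let $\iota_t=\I\{\|z_{t-p-1}\|\le R\}$. Lemma \ref{B4}(3) gives $E\scan{1-\iota_t}\lesssim n/R^2+\ell$. By \eqref{design}, we can fix $R=R(\alpha)$ so that, for large $T$ and with probability at least $1-\alpha$,
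\begin{equation}\label{good}
\frac1n\sum_tK(u_t)\iota_tU_t\succeq cI_2\quad\text{for all }\tau .
\end{equation}

On $\{\|z_{t-1}\|\le M\}$, the conditional probability given $\mathcal F_{t-1}$ that $\|z_{t-1}\|\|\eta_t\|>L/2$ is at most $CM^2/L^2\le C\vartheta$. Lemma \ref{B4}(2) and $\bar G_t\succeq0$ therefore give
\begin{equation}\label{Gbar}
\bar G_t\succeq(cR^{-2}\iota_t-CR^2\vartheta-\beta_t)I,\qquad \beta_t=\iota_tE_{t-p-1}\big[\|z_{t-1}\|^2\I\{\|z_{t-1}\|>M\}\big].
\end{equation}
If $\kappa>2$, then $\beta_t\le CR^\kappa M^{2-\kappa}\to0$. Under the other alternative in (a),
\[
\frac1n\sum_{t=1}^TE\beta_t\lesssim\frac{TM^{2-\delta}}n=\vartheta^{1-\delta/2}\Big(\frac{T^{2/\delta}\ell^{1-2/\delta}}n\Big)^{\delta/2}\to0 .
\]
In both cases $\scan{\beta_t}=o_P(n)$.

Combine \eqref{Gfluct}--\eqref{Gbar} with Lemma \ref{B1} and Markov's inequality. With probability at least $1-2\alpha-o(1)$,
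\[
S^\flat\succeq\big\{cR^{-2}-CR^2\vartheta-C\sqrt\vartheta/\alpha-o(1)\big\}I\quad\text{for all }\tau .
\]
This proves (II) with $c_0=cR^{-2}/2$.

\smallskip\noindent\emph{Both claims in case (b).}
Now $n/L^2\le1/(Th^5)\le T^{-\nu}$. By \eqref{scanbound}, $\scan{\|z_{t-1}\|^2}=O_P(n)$. So the first two terms of \eqref{grad} are $O_P(nh^2+n/L)=O_P(L)$.

Let $o_t=\I\{\|z_{t-1}\|\|\eta_t\|>L/2\}$, so that $E_{t-1}o_t\lesssim\|z_{t-1}\|^2/L^2$. Let $X_t$ be either $o_t-E_{t-1}o_t$ or an entry of $(\zeta_t-E_{t-1}\zeta_t)/(2L)$. Then $|X_t|\le1$ and $\scan{E_{t-1}X_t^2}=O_P(T^{-\nu})$.

Apply Freedman's inequality with $v=T^{-\nu/2}$ and $x=4/\nu$, from each of the $T$ starting points and for both signs. Each probability is $O(T^{-2})$, so $\Pr(\scan{X_t}\ge4/\nu)\to0$. This proves (I), and it also shows that $\scan{o_t}=O_P(1)$.

Finally, $\max_{1\le t\le T}\|z_{t-1}\|^2=O_P(T^{2/\delta})=o_P(n)$, since $E\|z_t\|^\delta\le C$. With probability tending to one we therefore have $\chi_t=1-o_t$ for all $t$, and then
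\[
\sup_\tau\|S-S^\flat\|\lesssim n^{-1}\scan{o_t}\max_t\|z_{t-1}\|^2=o_P(1).
\]
Claim (II) follows from \eqref{gram}.

\smallskip\noindent(2). We first treat $\widehat A_L$ at the fixed point $\tau$. Apply Theorem \ref{T21} to the $O(n)$ observations in its window only. The resulting second moment rate is $n^{-1/2}+n^{2/\delta-1}\to0$. With Lemma \ref{B4}(1),
\[
S\to_P\mathrm{diag}(1,\tilde c_2)\otimes\Sigma(\tau),\qquad
\frac1n\sum_tK^2(u_t)z_{t-1}z_{t-1}^\top\otimes\Omega(\tau_t)\to_P\tilde v_0\Sigma(\tau)\otimes\Omega(\tau).
\]
The second sum is the conditional covariance of the martingale $n^{-1/2}\sum_tK(u_t)z_{t-1}\otimes\eta_t$. Lemma \ref{B3}(3) and Minkowski's inequality give $E(\|z_{t-1}\|\|\eta_t\|)^q\le C$. Since $q>2$, Lyapunov's condition holds. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the limit $N(0,\tilde v_0\Sigma(\tau)\otimes\Omega(\tau))$.

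By Taylor's theorem, the part of $D_0$ that involves $b_t$ is $\frac12h^2\tilde c_2A^{(2)}(\tau)\Sigma(\tau)+o_P(h^2)$. Also $D_1=O_P(n^{-1/2})$, because $h^2=O(n^{-1/2})$. By \eqref{normal}, the stated limit holds for $\widehat A_L(\tau)$.

Let $\widehat\eta_t$ be the residuals of this local linear fit. Then
\[
\max_{|u_t|\le1}\|z_{t-1}\|\|\widehat\eta_t\|=O_P(n^{1/q}+r_0n^{2/\delta})=o_P(L),
\]
because $L=nr_0/\ell\ge\sqrt{n/\ell}$ and $\ell=O(\log n)$. With probability tending to one, $Q$ therefore coincides with the least squares criterion near the unique minimizer of the latter. By convexity, $\widetilde A(\tau)=\widehat A_L(\tau)$ on this event.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T33}]
\emph{Upper bound.}
Take any $g_T\to\infty$ with $1\le g_T\le\log T$, and put $h=g_T\varrho_T^{1/2}$. Then $r_0\lesssim g_T^2\varrho_T$. Theorem \ref{T32} applies in each case:
\begin{itemize}
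\item if $\kappa>2$, condition (a) holds since $n/\ell\to\infty$;
\item if $\delta\ge5/2$, condition (a) holds since $n/(T^{2/\delta}\ell^{1-2/\delta})=h(T/\ell)^{1-2/\delta}\ge cg_T$;
\item if $\kappa=2$ and $\delta<5/2$, condition (b) holds since $n=g_TT^{2/\delta}$ and $Th^5\ge T^{10/\delta-4}$.
\end{itemize}
Hence $\mathcal R_T(\alpha)=O(g_T^2\varrho_T)$ for every such sequence $g_T$. If $\mathcal R_T(\alpha)/\varrho_T\to\infty$ along a subsequence, taking $g_T=\min\{\log T,(\mathcal R_T(\alpha)/\varrho_T)^{1/4}\}$ along it gives a contradiction.

\smallskip\noindent\emph{Lower bounds.}
It suffices to treat $d=p=1$. Further lags can be given zero coefficients, and further coordinates can be independent signs. Take $\omega=1$.

Let $g$ be smooth and supported in $[1/4,3/4]$, with $0\le g\le1$ and $g(1/2)=1$. For a block length $m$, put $N'=\lfloor T/m\rfloor$. For $\sigma\in\{-1,1\}^{N'}$, let
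\[
f_\sigma(\tau)=c_1(m/T)^2\sum_{l=1}^{N'}\sigma_l\,g(T\tau/m-l+1).
\]
For small $c_1$, both $A=(f_\sigma,0)$ and $A=(0,f_\sigma)$ satisfy Assumption \ref{A4}. An estimator with error below $c_1(m/T)^2$ recovers $\sigma$ from its signs at the block midpoints. Draw $\sigma$ uniformly and independently of the innovations. It suffices to show that every rule fails to recover $\sigma$ with probability at least $1/8$.

First take $A=(f_\sigma,0)$, independent standard normal innovations, and $m=\lceil T^{4/5}(\log T)^{1/5}\rceil$. This is the usual regression argument. The blocks are independent, and the signal in each has squared norm at most $c_1^2m^5/T^4\le2c_1^2\log T$. The Bayes rule errs independently across blocks, each time with probability at least
\[
\Pr\big(N(0,1)>c_1\sqrt{2\log T}\big)\ge T^{-2c_1^2}
\]
for large $T$. Since $N'\ge T^{1/6}$, its probability of full recovery tends to zero if $c_1^2<1/12$. This gives the bound $c(\log T/T)^{2/5}$.

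Now let $\kappa=2$, $A=(0,f_\sigma)$ and $m=\lceil T^{2/\delta}\rceil$. Choose $J$ uniformly from $\{1,\dots,N'\}$ in advance. For $(J-1)m<t\le Jm$, let the $\e_t$ independently equal $\sqrt m\,\varsigma_t$ with probability $1/m$, and zero otherwise. The conditional variance is one, and $E|\e_t|^\delta\le1+m^{\delta/2-1}/N'\le3$ for large $T$.

With probability $(1-1/m)^m\ge1/4$, all innovations in block $J$ vanish. Since $f_\sigma$ is zero at the first time of the block, we then have $x_t=0$ throughout the block. On this event, changing $\sigma_J$ leaves the entire sample unchanged. Every rule therefore misses $\sigma_J$ with probability at least $1/8$. This gives the bound $cT^{4/\delta-2}$.
\end{proof}

\section*{Appendix B}
\setcounter{equation}{0}\renewcommand{\theequation}{B.\arabic{equation}}
\renewcommand{\thelemma}{B.\arabic{lemma}}

\subsection*{B.1\quad Preliminary Lemmas}

\begin{lemma}\label{B1}
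For every $W\in\mathcal W_n$ and every sequence $\xi_t$, we have $\|\sum_{t=1}^TW_t\xi_t\|\le2\scan{\xi_t}/n$.
\end{lemma}

\begin{lemma}\label{B2}
Let $s\ge2$ and $\psi(y)=\min(y^2,|y|)$. Every real m.d.s. $X_t$ with finite moments of order $s$ satisfies
\[
E\scan{X_t}\le C_s\bigg\{E\scan{E_{t-1}\psi(X_t)}+\ell+\Big(\sum_{t=1}^TE|X_t|^s\I\{|X_t|>1\}\Big)^{1/s}\bigg\}.
\]
\end{lemma}

Lemma \ref{B2} is of Fuk--Nagaev type. For related martingale inequalities, see Fan, Grama and Liu (2017), Rio (2017) and Mollenhauer and Fiedler (2025). The form needed here has unconditional moments in the last term, with no logarithmic factor in front of them. Its proof uses the special function method of Burkholder (1991).

\begin{lemma}\label{B3}
Let Assumption \ref{A2} hold, and let $a_t\in[-1,1]$ be deterministic. For all coordinates $i,j$, and uniformly in $k\ge1$:
\begin{enumerate}
\item $E\scan{a_t\e_{t,i}}\lesssim nr_1$;
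\item $E\scan{a_t(\e_{t,i}\e_{t,j}-\I\{i=j\})}\lesssim nr_2$;
\item $E(\|\e_{t-k}\|\|\e_t\|)^q\le\Lambda^2$ and $E\scan{a_t\e_{t-k,i}\e_{t,j}}\lesssim nr_3$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{B4}
Let Assumptions \ref{A2} and \ref{A4} hold. For large $T$ and all $t\le T$:
\begin{enumerate}
\item $z_t$ has the form \eqref{vma}, with $\|\mu_t\|\le C$ and $\|B_{j,t}\|\le C\rho^j$ for some $\rho\in(0,1)$. Moreover, $\|Ez_tz_t^\top-\Sigma(\tau)\|\lesssim|\tau_t-\tau|+1/T$ for $\tau\in[0,1]$.
\item $E_{t-p}z_tz_t^\top\succeq c\|z_{t-p}\|^{-2}I$ and $Ez_tz_t^\top\succeq cI$.
\item $E\scan{\min(\lambda\|z_{t-k}\|^2,1)}\lesssim\lambda n+\ell$ for all $\lambda>0$ and $k\ge0$.
\end{enumerate}
\end{lemma}

\subsection*{B.2\quad Proofs of the Preliminary Lemmas}

\begin{proof}[Proof of Lemma \ref{B1}]
Split $\{1,\dots,T\}$ into $\lceil T/n\rceil$ intervals of nearly equal length. Each length lies between $n/2$ and $n$. In an interval $I$, choose $t_0$ to minimize $\|W_t\|$, so that $\|W_{t_0}\|\le(2/n)\sum_{t\in I}\|W_t\|$. Summation by parts on both sides of $t_0$ gives
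\[
\Big\|\sum_{t\in I}W_t\xi_t\Big\|\le\Big(\|W_{t_0}\|+\sum_{t,t+1\in I}\|W_{t+1}-W_t\|\Big)\scan{\xi_t}.
\]
Sum this over the intervals.
\end{proof}

\begin{proof}[Proof of Lemma \ref{B2}]
Let $\varphi(y)=e^y$ for $y\le0$, and $\varphi(y)=(1+y/s)^s$ for $y>0$. This function is increasing, convex and continuously differentiable, with $0\le\varphi''\le\varphi'$ away from zero. Put $b=2^s$. We claim that for all real $y$ and $z$,
\begin{equation}\label{point}
\varphi(y+z)\le\varphi(y)+\varphi'(y)\{z+b\psi(z)\}+b|z|^s\I\{|z|>1\}.
\end{equation}
There are three cases.
\begin{itemize}
\item If $|z|\le1$, then $\varphi''\le\varphi'\le e\varphi'(y)$ between $y$ and $y+z$. Taylor's formula gives \eqref{point}.
\item If $z<-1$, then $\varphi(y+z)\le\varphi(y)$ and $z+b\psi(z)\ge0$.
\item If $z>1$, then $\varphi(y+z)-\varphi(y)\le z\varphi'(y+z)$. Moreover, $\varphi'(y+z)\le2^{s-1}\{\varphi'(y)+z^{s-1}\}$. For $y>0$ this follows from the formula for $\varphi'$. For $y\le0$ it follows from $\varphi'(y+z)\le\varphi'(z)\le(2z)^{s-1}$.
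\end{itemize}

Split $\{1,\dots,T\}$ into $N_0=\lceil T/n\rceil$ consecutive blocks of length $n$, the last possibly shorter. Put $v_t=E_{t-1}\psi(X_t)$ and $m_t=|X_t|^s\I\{|X_t|>1\}$. In a block $I$, let
\[
Y_k=-\log N_0+\sum_{t\in I,\,t\le k}(X_t-bv_t).
\]
Apply \eqref{point} with $y=Y_{k-1}-bv_k$ and $z=X_k$, and then use convexity:
\[
E_{k-1}\varphi(Y_k)\le\varphi(y)+bv_k\varphi'(y)+bE_{k-1}m_k\le\varphi(Y_{k-1})+bE_{k-1}m_k .
\]
The initial value of $\varphi(Y)$ is $1/N_0$. Stopping when $Y_k$ first reaches $x>0$ gives
\[
\varphi(x)\Pr\Big(\max_{k\in I}Y_k\ge x\Big)\le N_0^{-1}+b\sum_{t\in I}Em_t .
\]

Let $Y^*$ be the maximum of $Y_k$ over all blocks and all $k$. A union bound yields
\[
\Pr(Y^*\ge x)\le\Big(1+b\sum_{t=1}^TEm_t\Big)(1+x/s)^{-s}.
\]
Integrating the minimum of this bound and one gives $E\max(Y^*,0)\le C_s(1+\sum_tEm_t)^{1/s}$.

Every initial partial sum of $X_t$ in a block is at most $Y^*+\log N_0+b\scan{v_t}$. The same argument applies to $-X_t$. A sum over an interval of length at most $n$ is a signed combination of at most three initial partial sums. Since $1+\log N_0\le2\ell$, the lemma follows.
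\end{proof}

\begin{proof}[Proof of Lemma \ref{B3}]
Put $\lambda=\sqrt{\ell/n}$. Suppose that a real m.d.s. $\xi_t$ has $E_{t-1}\xi_t^2\le C$ and $E|\xi_t|^s\le C$ for some $s\ge2$. Lemma \ref{B2}, applied to $\lambda\xi_t$, gives
\begin{equation}\label{simple}
E\scan{\xi_t}\lesssim\sqrt{n\ell}+T^{1/s}.
\end{equation}

\smallskip\noindent(1). This is \eqref{simple} with $s=\delta$.

\smallskip\noindent(2). Denote the sequence by $\xi_t$. It is an m.d.s. with $E|\xi_t|^{\delta/2}\le C$. If $\delta\le4$, the Doob--Burkholder inequality with $s=\delta/2$ gives $E\scan{\xi_t}\lesssim T^{2/\delta}$. If $\delta>4$ and $\kappa\ge4$, use \eqref{simple} with $s=\delta/2$.

Now let $\kappa<4<\delta$. Put $s=1/\gamma$, which is at least $\delta/2$, and put $H=T^{2/\delta}$. Let $\xi_t'$ be $\xi_t\I\{|\xi_t|\le H\}$ minus its conditional mean. Then
\[
\sum_{t=1}^TE|\xi_t-\xi_t'|\lesssim TH^{1-\delta/2}=H,\qquad \sum_{t=1}^TE|\xi_t'|^s\lesssim TH^{s-\delta/2}=H^s .
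\]
Since $4=(1-2/s)\kappa+(2/s)\delta$, the conditional H\"older inequality gives
\[
E_{t-1}\xi_t'^2\le E_{t-1}\|\e_t\|^4\lesssim(E_{t-1}\|\e_t\|^\delta)^{2/s}.
\]
By Minkowski's inequality, $E(\sum_{t\in I}E_{t-1}\xi_t'^2)^{s/2}\lesssim n^{s/2}$ for each block $I$ of length at most $n$. Summing the Doob--Burkholder bound over $\lceil T/n\rceil$ blocks gives
\[
E\big(\scan{\xi_t'}\big)^s\lesssim(T/n)n^{s/2}+H^s .
\]
Hence $E\scan{\xi_t}\lesssim\sqrt n(T/n)^\gamma+H$.

\smallskip\noindent(3). Put $\theta=1-q/\delta\in[0,1)$. The definition of $q$ gives $q=(1-\theta)\kappa+\theta\delta$, so
\[
E_{t-1}\|\e_t\|^q\le\Lambda^{1-\theta}(E_{t-1}\|\e_t\|^\delta)^\theta .
\]
Since $\e_{t-k}$ is $\mathcal F_{t-1}$--measurable, a second use of H\"older's inequality yields
\[
E(\|\e_{t-k}\|\|\e_t\|)^q\le\Lambda^{1-\theta}(E\|\e_{t-k}\|^\delta)^{1-\theta}(E\|\e_t\|^\delta)^\theta\le\Lambda^2 .
\]

Let $X_t=\lambda a_t\e_{t-k,i}\e_{t,j}$ and $g_t=\psi(\lambda\e_{t,i})$. Then
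\[
E_{t-1}\psi(X_t)\le\min(E_{t-1}X_t^2,E_{t-1}|X_t|)\le g_{t-k}.
\]
We have $E_{t-1}g_t\le\lambda^2$ and $0\le g_t\le\lambda|\e_{t,i}|$. So \eqref{simple} applies, with $s=\delta$, to any time shift of $(g_t-E_{t-1}g_t)/\lambda$. This gives $E\scan{g_{t-k}}\lesssim\ell+\lambda T^{1/\delta}$.

Lemma \ref{B2} with $s=q$ now yields $E\scan{X_t}\lesssim\ell+\lambda T^{1/q}$. Divide by $\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{B4}]
(1). This part is standard; compare Proposition 3.1 of YGP. By Schur triangularization, there is $j_0$, depending only on the constants of the class, such that $\sup_\tau\|\Phi(\tau)^{j_0}\|\le1/4$. Put $\Pi_{j,t}=\Phi(\tau_t)\cdots\Phi(\tau_{t-j+1})$ and $\Pi_{0,t}=I$. Lipschitz continuity gives $\|\Pi_{j_0,t}\|\le1/2$ for large $T$. Hence $\|\Pi_{j,t}\|+\|\Phi(\tau)^j\|\le C\rho^j$ with $\rho=2^{-1/j_0}$.

Write $z_t=(1,y_t^\top)^\top$, and let $P=(I_d,0)^\top$. Then
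\[
y_t=\sum_{j\ge0}\Pi_{j,t}P\{a(\tau_{t-j})+\omega(\tau_{t-j})\e_{t-j}\},
\]
which is the required representation. Telescoping the products gives
\[
\|\Pi_{j,t}-\Phi(\tau)^j\|\lesssim j\rho^j(|\tau_t-\tau|+j/T).
\]
Comparing the series for the mean and the variance term by term with those of the frozen model proves the second assertion.

\smallskip\noindent(2). Put $\bar y=E_{t-p}y_t$, so that $\|\bar y\|\lesssim\|z_{t-p}\|$. We have $y_t-\bar y=F_t(\e_t^\top,\dots,\e_{t-p+1}^\top)^\top$. The matrix $F_t$ is deterministic, bounded and block triangular, with diagonal blocks $\omega(\tau_{t-j})$, $j=0,\dots,p-1$. Hence $F_tF_t^\top\succeq cI$.

For $w=(w_0,w_1^\top)^\top$, use $w_0^2\le2(w_0+w_1^\top\bar y)^2+2\|\bar y\|^2\|w_1\|^2$ to obtain
\[
E_{t-p}(w^\top z_t)^2\ge(w_0+w_1^\top\bar y)^2+c\|w_1\|^2\ge\frac{c\|w\|^2}{1+\|\bar y\|^2}.
\]
This is the first assertion. The second follows by taking expectations and using Jensen's inequality.

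\smallskip\noindent(3). By part (1) and the Cauchy--Schwarz inequality, $\|z_t\|^2\lesssim1+\sum_{j\ge0}\rho^j\|\e_{t-j}\|^2$. The function $\min(\cdot,1)$ is subadditive, and
\[
\sum_{j\ge0}\min(\rho^jy,1)\lesssim\log(1+y)\qquad\text{for }y\ge0 .
\]
For a block $I=(t_0,t_1]$ of length at most $n$, put $w_i=\rho^{\max(t_0-i,0)}$. Interchanging the sums gives
\[
\sum_{t\in I}\min(\lambda\|z_t\|^2,1)\lesssim\lambda n+Z_I,\qquad Z_I=\sum_{i\le t_1}\log(1+\lambda w_i\|\e_i\|^2).
\]
By successive conditioning and monotone convergence,
\[
Ee^{Z_I}=\prod_{i\le t_1}(1+\lambda w_id)\le e^{C\lambda n}.
\]
Cover $\{1-k,\dots,T-k\}$ by $\lceil T/n\rceil$ such blocks. Jensen's inequality gives $E\max_IZ_I\le\log\lceil T/n\rceil+C\lambda n$, which proves the claim.
\end{proof}

\end{document}
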